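\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\supp}{\operatorname{supp}}

\title{Approximating arbitrary strategy frequencies\\ in batch Minority Games at small $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ergodic phase of a batch Minority Game, the model's parameters fix the fractions $\phi_a$ of agents who use $a$ strategies. We prove that deep in the non-ergodic phase these fractions are essentially arbitrary. We treat canonical, grand-canonical and multi-asset games with random strategies, zero incentives and no decision noise. Given $\delta>0$, let the ratio $\alpha$ of patterns to agents be a small enough constant. Then, with probability tending to one, every frequency profile of zero predictability is reproduced by a steady state, up to an error $\delta$ and a fraction $\delta$ of exceptional agents. Any distribution of frequencies prescribed in advance is approximated in the same way. The initial scores depend on the strategies, and they tolerate perturbations of a size independent of the number of agents. For single-asset games, a sharp lower bound on the number of options in use shows that $\alpha$ must vanish with $\delta$.
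\end{abstract}

\section{Introduction}

The long-run behaviour of an agent in a Minority Game (MG) is summarised by the frequencies with which she plays her strategies. Finding their statistics, and in particular the fraction $\phi_a$ of agents using $a$ strategies, is known as the strategy frequency problem. Shayeghi and Coolen solved it for the ergodic phase of the canonical batch game \cite{SC}. De Martino, P\'erez Castillo and Sherrington gave a simpler solution and extended it to grand-canonical and multi-asset games \cite{DPS}. They found, for instance, that with two strategies and no incentives a quarter of the speculators stay out of the market throughout the ergodic phase. They also identified ergodicity as the main limitation of their method, predicted a variety of steady states once it is broken, and asked for a characterisation of those states.

One necessary condition is well known: the frequencies must minimise the predictability $H$ \cite{MCZ,MC}. When the ratio $\alpha$ of information patterns to agents is small, the minimisers form a large polytope on which $H=0$. Under a smooth logit choice rule, any point of this polytope with positive frequencies is a fixed point of the averaged dynamics, and Marsili and Challet studied how initial conditions select among them \cite{MC}. In the games solved in \cite{DPS}, however, each agent deterministically plays her best strategy. Mixed play then has to be sustained by the motion of the market, and the known motions are very special. The small-$\alpha$ analysis of Heimel and Coolen yields an oscillating state and an almost frozen one \cite{HC}. In the non-ergodic simulations of \cite{SC}, agents with unbiased initial scores use only one or two strategies, even when they hold six. One might therefore expect the dynamics to impose further laws on the frequencies.

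Here we show that, in the limit $\alpha\to0$, it imposes none. For zero incentives, and with initial scores allowed to depend on the strategies, the steady states become dense in the whole polytope $H=0$. In particular the $\phi_a$ can be brought close to any probability vector. For each fixed accuracy the result holds at fixed $\alpha>0$, for typical strategies and for infinite times. We are not aware of an earlier result of this kind for the deterministic game. We also prove, for single-asset games, a sharp lower bound which shows that a restriction to small $\alpha$ is necessary.

The idea is to let the accumulated excess demand run around a regular star polygon, in a plane of the space of patterns. An agent's initial scores decide on which vertices she plays each strategy, so they can give her almost any frequencies. The difficulty is that the same agents must drive the rotation. For this their mean bid has to be turned by a quarter of the angle between neighbouring vertices. We obtain this turn from the rounding of their switching points, and stabilise the orbit with a small group of agents whose scores are widely spread. Cycles on roots of unity have been used as counterexamples in convex optimisation \cite{GTD}. There the objective can be designed freely, whereas here it is built from random strategies.

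\section{Model definitions, steady states and the inverse frequency problem}
\label{sec:model}

There are $N$ adaptive agents and $P$ information patterns, and $N\to\infty$ with $P/N\to\alpha>0$. Each agent chooses from a fixed set $\cO$ of $n\ge2$ options. Option $s$ of agent $i$ has a bid vector $a_{is}\in\mathbb{R}^P$ and a score $U_{is}(t)$. We consider the three models solved in \cite{DPS}, with zero incentives. All random signs below are independent and uniform.
\begin{itemize}
\item \emph{Canonical.} Here $\cO=\{1,\dots,S\}$, and each $a_{is}$ is a vector of $P$ random signs. We set $\Omega=0$.
\item \emph{Grand-canonical} \cite{CM}. To $S\ge1$ such strategies we add the option $0$ of abstaining, with $a_{i0}=0$ and $U_{i0}=0$. There are also $N_p$ producers, where $N_p/N$ has a limit in $(0,1]$. Their total bid $\Omega$ is a sum of $N_p$ random sign vectors.
\item \emph{Multi-asset} \cite{BDFM}. Here $\cO=\{1,\dots,K\}$. Asset $s$ has $P_s$ of the $P$ patterns, and $P_s/N$ has a positive limit. The vector $a_{is}$ has random signs on these patterns and vanishes elsewhere. Again $\Omega=0$.
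\end{itemize}
Agent $i$ plays the option $s_i(t)$ of highest score, ties going to the smallest label. The batch dynamics is
\begin{equation}
U_{is}(t+1)=U_{is}(t)-a_{is}\cdot A(t),\qquad
A(t)=\frac1N\Big(\Omega+\sum_i a_{is_i(t)}\Big).
\end{equation}
Adding a constant to all the scores of one agent changes nothing, so we may ignore the normalisation $U_{i0}=0$.

Let $\Delta$ be the simplex of probability vectors on $\cO$. A \emph{profile} is an element $f=(f_i)$ of $\Delta^N$. We put
\begin{equation}
M(f)=\frac1N\Big(\Omega+\sum_{i,s}f_{is}a_{is}\Big),\qquad
\cZ=\{f\in\Delta^N:\ M(f)=0\}.
\end{equation}
The predictability is proportional to $|M(f)|^2$, where $|\cdot|$ is the Euclidean norm. If the running frequencies $T^{-1}\sum_{t<T}\delta_{s,s_i(t)}$ converge, we call their limit $\hat f$ a \emph{steady state}. We say that $\hat f$ \emph{$\delta$-matches} $f$ if, for all but at most $\delta N$ agents,
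\begin{equation}
\supp\hat f_i=\supp f_i\qquad\text{and}\qquad\|\hat f_i-f_i\|_1\le\delta .
\end{equation}
The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

\begin{theorem}\label{main}
Fix one of the three models, the number $n$ of options, and $\delta\in(0,1)$. There are $\alpha_0,\beta>0$ such that for $0<\alpha<\alpha_0$ the following holds w.h.p. For every profile $f$ with $|M(f)|\le\beta$ there are scores $U^*$ such that every trajectory with $\max_{i,s}|U_{is}(0)-U^*_{is}|\le\beta$ is eventually periodic, and its steady state lies in $\cZ$ and $\delta$-matches $f$.
\end{theorem}

The profile $f$ may depend on the strategies in any way.

\begin{corollary}\label{cor}
In the same setting, $\alpha_0$ can be chosen so that for $0<\alpha<\alpha_0$:
\begin{enumerate}
\item[(a)] any sequence of profiles fixed independently of the strategies is w.h.p.\ $\delta$-matched by steady states;
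\item[(b)] w.h.p.\ $\cZ$ is non-empty and contains all steady states, and each of its points is $\delta$-matched by a steady state.
\end{enumerate}
\end{corollary}

By (a), one can approximate any distribution on $\Delta$, together with the weights it gives to the faces of $\Delta$. These weights determine the $\phi_a$, the fraction of inactive speculators, and the fractions of agents trading each subset of assets.

We shall work with the following form of the dynamics. Choose any $z(0)\in\mathbb{R}^P$, define the \emph{offsets} $\theta_{is}=U_{is}(0)-a_{is}\cdot z(0)$, and let $z(t+1)=z(t)-A(t)$. Then $U_{is}(t)=\theta_{is}+a_{is}\cdot z(t)$, and $A(t)$ is a subgradient at $z(t)$ of the convex function
\begin{equation}\label{F}
F(z)=\frac1N\Big(\Omega\cdot z+\sum_i\max_s\,(\theta_{is}+a_{is}\cdot z)\Big).
\end{equation}
The value of $M$ at the running frequencies is $(z(0)-z(T))/T$. Two standard facts follow.
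\begin{enumerate}
\item[(F1)] If $z(t)$ is bounded, the trajectory is eventually periodic and its steady state lies in $\cZ$. Indeed, $z(t)$ evolves autonomously on the lattice $z(0)+\mathbb{Z}^P/N$.
\item[(F2)] If $\cZ\neq\emptyset$, every steady state lies in $\cZ$. Indeed, take $f\in\cZ$. Summing $U_{is_i(t)}(t)\ge\sum_sf_{is}U_{is}(t)$ over $i$ shows that $A(t)\cdot z(t)$ is bounded below. Hence $|z(t)|^2$ grows at most linearly, and $z(T)/T\to0$.
\end{enumerate}

\begin{proof}[Proof of Corollary \ref{cor} from Theorem \ref{main}]
For a fixed profile, the coordinates of $\sqrt N M(f)$ are independent and centred, with variance at most $2+o(1)$ and bounded fourth moments. Thus $|M(f)|^2\le3\alpha$ w.h.p., and (a) follows on taking $\alpha_0\le\beta^2/3$. The steady states so obtained lie in $\cZ$, so $\cZ\ne\emptyset$. Now (F2) and the theorem give (b).
\end{proof}

\section{A single agent in a rotating field}
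\label{sec:one}

Identify the plane with $\mathbb{C}$ and write $\langle x,w\rangle=\operatorname{Re}(x\bar w)$. Let $L\ge3$ be odd and $h=2\pi/L$. A \emph{schedule} is a map $\sigma:\mathbb{Z}/L\mathbb{Z}\to\cO$, and $f(\sigma)\in\Delta$ is its frequency vector. Given $y\in\mathbb{C}^{\cO}$ and $\gamma>0$, we call $\sigma$ \emph{$\gamma$-safe for $y$} if there are real numbers $\theta_s$ such that
\begin{equation}\label{safe}
\theta_{\sigma(j)}+\langle y_{\sigma(j)},e^{\ii\tau}\rangle\ \ge\ \theta_s+\langle y_s,e^{\ii\tau}\rangle+\gamma
\end{equation}
whenever $|\tau-jh|\le h/4+\gamma$ and $s\ne\sigma(j)$ is in the range of $\sigma$. A safe schedule thus survives a rotation of the field by slightly more than $h/4$. Constant schedules are always safe.

\begin{lemma}\label{sched}
Let $q\in\Delta$ and $\varepsilon>0$. Suppose that for $s\neq s'$ the difference $y_s-y_{s'}$ is non-zero and its argument is not in $\pi\mathbb{Q}$. Then for all large odd $L$ there are $\gamma>0$ and a $\gamma$-safe schedule $\sigma$ with range $\supp q$ and $\|f(\sigma)-q\|_1\le\varepsilon$.
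\end{lemma}

\begin{proof}
Discard the options outside $\supp q$. We may assume that at least two remain. Put $g_s(\tau)=\theta_s+\langle y_s,e^{\ii\tau}\rangle$. Two of these curves meet at most twice on the circle.

We first fix the frequencies, by the variational argument of \cite{AHA}. The function
\[
\theta\mapsto\frac1{2\pi}\int_0^{2\pi}\max_sg_s(\tau)\,d\tau-q\cdot\theta
\]
is differentiable, is unchanged by adding a constant to all $\theta_s$, and is at least $\max_s\theta_s-q\cdot\theta$. It therefore has a minimiser. There each $g_s$ is highest on a fraction $q_s$ of the circle. These fractions are continuous in $\theta$. After a small generic perturbation of $\theta$ they are still positive and within $\varepsilon/2$ of $q$ in $\|\cdot\|_1$, no two curves are tangent, and no three meet.

The label of the highest curve now changes at finitely many points $\tau_\ell$, say from $s_\ell^-$ to $s_\ell^+$. With $d_\ell(\tau)=\langle y_{s_\ell^+}-y_{s_\ell^-},e^{\ii\tau}\rangle$ we have
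\begin{equation}\label{switch}
d_\ell(\tau_\ell)=\theta_{s_\ell^-}-\theta_{s_\ell^+},\qquad c_\ell:=d_\ell'(\tau_\ell)>0 .
\end{equation}
For $\theta'$ near $\theta$ the sequence of labels is the same, and the switching points are the nearby solutions of the equations in (\ref{switch}). Our aim is to move all of them further than $h/4$ from $h\mathbb{Z}$.

The labels form a closed walk. It contains no cyclic subsequence $s,s',s,s'$ with $s\ne s'$, since $g_s-g_{s'}$ cannot have four zeros. Take a shortest segment of the walk that returns to its starting label. Its inner labels are distinct and occur nowhere else in the walk. Removing the segment and repeating, we split the steps into simple cycles. In reverse order of removal, each cycle after the first shares exactly one label with its predecessors. Consequently, if numbers attached to the steps sum to zero on every cycle, they are of the form $\theta'_{s_\ell^-}-\theta'_{s_\ell^+}$. It is therefore enough to find, for each cycle $C$, integers $j_\ell$ and a number $\lambda\in(\frac14,\frac34)$ with
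\begin{equation}\label{cycle}
j_\ell h=\tau_\ell+O(h)\quad(\ell\in C),\qquad
G(\lambda):=\sum_{\ell\in C}d_\ell\big((j_\ell+\lambda)h\big)=0 .
\end{equation}
Note that $\sum_{\ell\in C}d_\ell(\tau_\ell)=0$ by (\ref{switch}). There are two cases.
\begin{enumerate}
\item \underline{$C$ has at least three steps.} Take $j_\ell=\lfloor\tau_\ell/h\rfloor$ except at one step with smallest $c_\ell$. Choose the remaining integer so that
\[
\Big|\sum_{\ell\in C}c_\ell\big((j_\ell+\tfrac12)h-\tau_\ell\big)\Big|\le\frac h2\min_{\ell\in C}c_\ell\le\frac h6\sum_{\ell\in C}c_\ell .
\]
Taylor expansion gives $G(\frac14)\le-\frac h{12}\sum c_\ell+O(h^2)$ and $G(\frac34)\ge\frac h{12}\sum c_\ell-O(h^2)$. For small $h$ there is a zero in between.
\item \underline{$C$ has two steps $\ell,\ell'$.} Then $d_\ell=-d_{\ell'}$ is a multiple of $\cos(\tau-\psi)$ with $\psi\notin\pi\mathbb{Q}$, and $\tau_\ell+\tau_{\ell'}\equiv2\psi$ modulo $2\pi$. Any two points with this same sum give $G=0$. Since $(\tau_\ell+\tau_{\ell'})/h$ is irrational, it equals an integer plus a number $2\lambda\in(\frac12,\frac32)$. We split that integer as $j_\ell+j_{\ell'}$ with $j_\ell=\lfloor\tau_\ell/h\rfloor$.
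\end{enumerate}
We obtain $\theta'=\theta+O(h)$ for which the highest curve is unique on each closed interval $|\tau-jh|\le h/4$. Let $\sigma(j)$ be its label. Compactness provides $\gamma$. As $L\to\infty$, $f(\sigma)$ converges to the fractions of the circle given by $\theta$.
\end{proof}

Now let $y$ be Gaussian: the $y_s$ are independent standard normal vectors in the plane, except that $y_0=0$ in the grand-canonical model. The hypothesis of Lemma \ref{sched} holds almost surely.

Given $\varepsilon\in(0,1)$, choose a finite set $Q\subset\Delta$ of \emph{types}. It contains the vertices $\mathbf 1_s$ and the barycentre $q^*$, and each $p\in\Delta$ has a type $q(p)\in Q$ with the same support and $\|q(p)-p\|_1\le\varepsilon$. Choose $L$ large, and then $\gamma$ small, so that with probability at least $1-\varepsilon$ every $q\in Q$ has a $\gamma$-safe schedule as in the lemma.

The \emph{rule of type $q$} draws $\sigma_q$ uniformly among those schedules. If there is none we say that the rule \emph{fails}, and let $\sigma_q$ be constantly equal to the least element of $\supp q$. For fixed $\sigma$, the inequalities (\ref{safe}) are linear in $(y,\theta)$. The set of $y$ for which $\sigma$ is $\gamma$-safe is thus convex, and its boundary is null. Hence the conditional law of $\sigma_q$ is almost everywhere continuous in $y$.

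\begin{lemma}\label{sym}
There are $p_q\in\Delta$ and $b_q\ge0$ such that, for all $j$,
\begin{equation}
\mathbb{P}(\sigma_q(j)=s)=p_{q,s},\qquad \E\,y_{\sigma_q(j)}=b_q\,e^{\ii jh}.
\end{equation}
Moreover $\|p_q-q\|_1\le3\varepsilon$ and $b_{q^*}>0$. For a vertex $q$ we have $p_q=q$ and $b_q=0$.
\end{lemma}

\begin{proof}
The pair $(y,\sigma_q)$ has the same law as $(e^{\ii h}y,\sigma_q(\cdot-1))$, and as $(\bar y,\sigma_q(-\,\cdot))$. The first symmetry gives the dependence on $j$, and the second shows that $b_q$ is real. Since $p_q=\E f(\sigma_q)$, we get $\|p_q-q\|_1\le\varepsilon+2\varepsilon$.

Now put $\tau=jh$ and $s=\sigma(j')$ in (\ref{safe}), and sum over all $j,j'$ with $\sigma(j)\neq\sigma(j')$. As $\sum_je^{\ii jh}=0$, this shows that $\sum_j\langle y_{\sigma(j)},e^{\ii jh}\rangle>0$ for every non-constant safe schedule. For a constant schedule the sum is zero. Its expectation for $\sigma=\sigma_q$ is $Lb_q$.
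\end{proof}

\section{Canonical and grand-canonical games with $S$ strategies}
\label{sec:S}

We now prove Theorem \ref{main} for a single asset. Put $\eta=\delta/8$ and $\varepsilon=\eta/(4n)$, take $Q,L,\gamma$ as above, and set
\[
r_0=\eta b_{q^*}/4,\qquad \gamma_0=r_0\gamma,\qquad R=1+\max_qb_q .
\]
Next take a small $\kappa\in(0,\frac12)$, and set $\beta=\kappa^4$ and $J=\lceil\kappa^{-6}\rceil$. Finally, $\alpha_0\le\kappa^6$ is taken small in terms of $\kappa$. Constants in $O(\cdot)$ depend only on the choices made before $\kappa$, and $o(1)$ refers to $N\to\infty$.

Write
\begin{equation}\label{zeta}
1-\kappa+e^{\ii h/2}=\Lambda e^{\ii\zeta},\qquad 1\le\Lambda\le2 .
\end{equation}
Since $\zeta\to h/4$ as $\kappa\to0$, we may assume $0<\zeta\le h/4+\gamma$.

\subsection{Estimates that do not involve the target}

The target profile may be correlated with the strategies in any given plane. We therefore prepare $J$ planes and choose among them later.

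Take $2J$ disjoint sets of $\lfloor P/(2J)\rfloor$ patterns. Their normalised indicator vectors, taken in pairs, define real-linear isometries $\iota_k:\mathbb{C}\to\mathbb{R}^P$ for $k=1,\dots,J$. Define $x^k_{is}\in\mathbb{C}$ by $a_{is}\cdot\iota_k(w)=\langle x^k_{is},w\rangle$. By the central limit theorem, $x_i^k=(x_{is}^k)_s$ converges in law to the Gaussian vector of section \ref{sec:one}. By exchangeability of the signs,
\begin{equation}\label{cond}
\E[a_{is}\mid x_i^k]=\iota_k(x^k_{is}).
\end{equation}

For each agent $i$ and plane $k$ we draw the following, using independent auxiliary randomness.
\begin{itemize}
\item For each $q\in Q$, a schedule $\sigma^k_{iq}$, by applying the rule of type $q$ to $y=e^{-\ii\zeta}x_i^k$.
\item A variable $w_i^k$, equal to $0$ with probability $\eta$ and to $1$ otherwise. If $w_i^k=0$ the agent is a \emph{damper} for plane $k$.
\item A uniform ordered pair $(s,s')$ of distinct options, and a number $\vartheta$ uniform on $[-B,B]$. Here $B=\eta v/(2\kappa)$, where $v$ times the identity is the covariance of $a_{is}-a_{is'}$ for the random pair. The number $v>0$ depends only on the model and on $n$.
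\end{itemize}
With these variables define
\begin{align}
\psi_i^k(z)&=\max(\vartheta+a_{is}\cdot z,\ a_{is'}\cdot z)-\max(\vartheta,0),\\
Z^k_{iqj}&=w_i^k\,a_{i\sigma^k_{iq}(j)}-(1-\eta)\Big[\sum_sp_{q,s}a_{is}+\iota_k\big(b_qe^{\ii(jh+\zeta)}\big)\Big].\label{Z}
\end{align}

\begin{lemma}\label{est}
If $\alpha$ is small enough in terms of $\kappa$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] For all $s$ and $u$, $N^{-1}\sum_i(a_{is}\cdot u)^2\le2|u|^2$. Also $|\sum_ia_{is}|$ and $|\Omega|$ are at most $2\sqrt{NP}$.
\item[(ii)] For each $k$ there are at most $2\eta N$ dampers, and at most $2\varepsilon N$ agents for whom some rule fails.
\item[(iii)] For each $k$ and all $|z|\le R$, $\ N^{-1}\sum_i(1-w_i^k)\psi_i^k(z)=\kappa|z|^2/2+O(\kappa^4)$.
\item[(iv)] For all $|u|\le2\kappa$, $\ N^{-1}\sum_{i,s}(2|a_{is}\cdot u|-\gamma_0)_+=O(\kappa^4)$.
\item[(v)] For all $q$, $j$ and every set $I$ of agents, $\ \sum_{k=1}^J\big|N^{-1}\sum_{i\in I}Z^k_{iqj}\big|^2\le3n^2$.
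\end{enumerate}
\end{lemma}

\begin{proof}
We use the following covariance estimate \cite[Theorem 5.39 and Remark 5.40]{V}. Let $X_1,\dots,X_N$ be i.i.d.\ in $\mathbb{R}^d$, with $d\le N$, and suppose that $X_1\cdot u$ has sub-Gaussian norm at most $\rho$ for all unit $u$. Then, with probability at least $1-2e^{-cd}$,
\begin{equation}\label{cov}
\Big\|\frac1N\sum_iX_iX_i^{\top}-\E X_1X_1^{\top}\Big\|_{\rm op}\le C\sqrt{d/N},
\end{equation}
where $c,C>0$ depend only on $\rho$. This gives the first part of (i). The rest of (i), and (ii), follow from Chebyshev's inequality.

For (iii), direct integration shows that $\E(\vartheta+x)_+$ equals $(B+x)^2/(4B)$ when $|x|\le B$, and differs from it by at most $x^6/(4B^5)$ for every $x$. Take $x=(a_{is}-a_{is'})\cdot z$, which is centred and sub-Gaussian. The summands then have mean
\[
\eta v|z|^2/(4B)+O(B^{-5})=\kappa|z|^2/2+O(\kappa^5).
\]
For (iv), the bound $(x-\gamma_0)_+\le x^4/\gamma_0^3$ shows that the mean is $O(\kappa^4)$.

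In both cases the agents contribute independent terms of sub-Gaussian norm $O(1)$. At a fixed point, a deviation of $\kappa^4$ therefore has probability at most $2e^{-c\kappa^8N}$. On the event (i) both averages are $O(1)$-Lipschitz. A union bound over a $\kappa^4$-net of at most $(3R/\kappa^4)^P$ points proves (iii) and (iv) for small $\alpha$.

For (v), fix $q,j$ and drop the indices $i,q,j$. Let $Y_s^k$ be $w^k\delta_{s,\sigma^k(j)}$ minus its mean, so that $|Y_s^k|\le1$. The rules are almost everywhere continuous and $x^k$ has bounded second moments. Hence Lemma \ref{sym}, (\ref{cond}) and the central limit theorem give
\[
Z^k=\sum_s\big(Y_s^ka_s-\E[Y_s^ka_s]\big)+\sum_so(1)\,a_s+o(1),
\]
where the $o(1)$ terms are deterministic and the last is small in norm.

Split the agent's randomness into independent blocks. Block $k$ consists of her entries on the patterns of plane $k$ and her auxiliary randomness for that plane. Block $0$ consists of the remaining entries. Let $u=(u_1,\dots,u_J)$ be a unit vector in $\mathbb{R}^{JP}$. Fix $s$, and let $X_{kl}$ be the contribution of block $l$ to $a_s\cdot u_k$. The variable $Y_s^kX_{kl}-\E[Y_s^kX_{kl}]$ depends only on blocks $k$ and $l$, and averaging over either of them gives zero. Two such variables are thus uncorrelated unless their index sets $\{k,l\}$ coincide. Therefore
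\[
\operatorname{Var}\Big(\sum_kY_s^k\,a_s\cdot u_k\Big)\le2\sum_{k,l}\E X_{kl}^2\le2 .
\]
Summing over $s$, the vector $Z=(Z^1,\dots,Z^J)$ satisfies $\E(Z\cdot u)^2\le2n^2+o(1)$. Its sub-Gaussian norm is $O(\sqrt J)$. So for small $\alpha$, (\ref{cov}) with $d=JP$ gives $N^{-1}\sum_i(Z_i\cdot u)^2\le3n^2$ for all unit $u$. By Cauchy--Schwarz, $(N^{-1}\sum_{i\in I}Z_i\cdot u)^2\le3n^2$ for every $I$, which is (v).
\end{proof}

From now on the strategies and the auxiliary variables are fixed and satisfy Lemma \ref{est}.

\subsection{Choice of the initial scores}

Let $|M(f)|\le\beta$. Define
\begin{equation}\label{bbar}
\bar b=(1-\eta)\Big[\eta\,b_{q^*}+\frac{1-2\eta}N\sum_ib_{q(f_i)}\Big],\qquad r=\bar b/\Lambda .
\end{equation}
Then $r_0\le r\le R-1$.

We first assign types in a way that cancels the discretisation error. Independently for each $i$, let
\[
q_i=\begin{cases}
q(f_i)&\text{with probability }1-2\eta,\\
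q^*&\text{with probability }\eta,\\
\mathbf 1_s&\text{with probability }\eta/n+(1-2\eta)(f_{is}-p_{q(f_i),s}),\quad s\in\cO.
\end{cases}
\]
These numbers sum to one. They are non-negative because $\|f_i-p_{q(f_i)}\|_1\le4\varepsilon=\eta/n$. The mean of $p_{q_i}$ is exactly $(1-2\eta)f_i+\eta(p_{q^*}+q^*)$.

By (i), the vector $N^{-1}\sum_{i,s}p_{q_i,s}a_{is}$ therefore has a mean of norm at most $\beta+O(\sqrt\alpha)$. Its mean square deviation is at most $P/N$. By Chebyshev's inequality we can fix the types so that $q_i=q(f_i)$ for all but $3\eta N$ agents, and
\begin{equation}\label{round}
\Big|\frac1N\sum_{i,s}p_{q_i,s}a_{is}\Big|=O(\kappa^3),\qquad
\frac{1-\eta}N\sum_ib_{q_i}=\bar b+O(\kappa^3).
\end{equation}
The size of $N$ needed for this does not depend on $f$.

Next we choose the plane. Apply (v) with $I=\{i:q_i=q\}$ and sum over $q$ and $j$. For some $k$, all the terms with that $k$ are at most $3n^2|Q|L/J=O(\kappa^6)$. Fix this $k$, drop it from the notation, and write $\sigma_i=\sigma_{iq_i}$. From (\ref{Z}), (\ref{round}) and (i) we obtain, for every $j$,
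\begin{equation}\label{force}
\frac1N\Big(\Omega+\sum_iw_i\,a_{i\sigma_i(j)}\Big)=\iota\big(\bar b\,e^{\ii(jh+\zeta)}\big)+O(\kappa^3).
\end{equation}

The reference orbit is the star polygon
\begin{equation}
z_t=\iota\big(re^{\ii j_th}\big),\qquad j_t=t(L+1)/2\pmod L .
\end{equation}
It visits each vertex once in $L$ steps, and each step multiplies $e^{\ii j_th}$ by $-e^{\ii h/2}$. By (\ref{zeta}) and (\ref{bbar}),
\begin{equation}\label{balance}
z_t-z_{t+1}=\kappa z_t+\iota\big(\bar b\,e^{\ii(j_th+\zeta)}\big).
\end{equation}
The dampers will supply the first term on the right, and the other agents the second.

We now define the offsets. A damper gives offsets $\vartheta$ and $0$ to her options $s$ and $s'$. Any other agent gives the options in the range of $\sigma_i$ the numbers $\theta_s$ of (\ref{safe}), multiplied by $r$. For such an agent
\[
a_{is}\cdot z_t=r\langle y_s,e^{\ii(j_th-\zeta)}\rangle,\qquad y=e^{-\ii\zeta}x_i .
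\]
Since $\zeta\le h/4+\gamma$, option $\sigma_i(j_t)$ leads the rest of the range by at least $\gamma_0$ at the point $z_t$.

All remaining options of an agent receive an offset lower than her other offsets by $2R\sqrt P+3$. They are never played while $|z|\le R$, even if every offset is changed by at most $\beta$. Finally, set $U^*_{is}=\theta_{is}+a_{is}\cdot z_0$.

\subsection{Stability and frequencies}

Take $U(0)$ within $\beta$ of $U^*$, and $z(0)=z_0$. This changes each offset, and hence the function $F$ in (\ref{F}), by at most $\beta=\kappa^4$.

Let $|u|\le2\kappa$ and consider the unperturbed offsets. For an agent who is not a damper, the highest score at $z_t+u$ exceeds the score of $\sigma_i(j_t)$ by an amount between $0$ and $\sum_s(2|a_{is}\cdot u|-\gamma_0)_+$. By (iv), replacing these maxima by the scheduled scores costs $O(\kappa^4)$ in $F$. Together with $\Omega$, the scheduled scores give an affine function of $u$ with gradient (\ref{force}). The dampers are described by (iii). Using (\ref{balance}), we find constants $C_t$ such that
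\begin{equation}\label{quad}
F(z_t+u)=C_t+(z_t-z_{t+1})\cdot u+\frac\kappa2|u|^2+O(\kappa^4),\qquad|u|\le2\kappa .
\end{equation}

We claim that $u(t)=z(t)-z_t$ satisfies $|u(t)|\le\kappa$ for all $t$. This holds at $t=0$. Assume it at time $t$, and put $g=A(t)-(z_t-z_{t+1})$, so that $u(t+1)=u(t)-g$. For a unit vector $\nu$, the subgradient inequality between $z(t)$ and $z(t)+\kappa^{3/2}\nu$, combined with (\ref{quad}), gives
\[
\kappa^{3/2}\,\big(g-\kappa u(t)\big)\cdot\nu\le O(\kappa^4).
\]
Hence $|g-\kappa u(t)|=O(\kappa^{5/2})$. For small $\kappa$,
\[
|u(t+1)|\le(1-\kappa)\kappa+O(\kappa^{5/2})\le\kappa ,
\]
which proves the claim. By (F1) the trajectory is eventually periodic, with a steady state $\hat f\in\cZ$.

An agent who is not a damper can depart from her schedule at time $t$ only if $2\max_s|a_{is}\cdot u(t)|\ge\gamma_0-2\beta\ge\gamma_0/2$. By (i), at most $O(\kappa^2)N$ agents do so at any one time. For small $\kappa$, Markov's inequality shows that all but $\eta N$ of them depart for a fraction of time less than $\min(\eta,1/L)$.

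Discard these $\eta N$ agents, the dampers, the agents with $q_i\neq q(f_i)$, and those for whom a rule fails. They number at most $(6\eta+2\varepsilon)N\le\delta N$. Every other agent has $\|\hat f_i-f_i\|_1\le2\eta+2\varepsilon\le\delta$. She never plays outside $\supp f_i$. Each option in $\supp f_i$ is scheduled for a fraction of time at least $1/L$, so she plays it with positive frequency. This proves Theorem \ref{main} for a single asset. \qed

\section{Extension to games with $K$ assets}

With several assets, each market rotates with its own amplitude. These amplitudes affect the schedules, so they must be found self-consistently.

Construct $J$ planes $\iota_{k,s}$ inside the patterns of each asset $s$. Let $x^k_{is}$ be the coordinate of $a_{is}$ in $\iota_{k,s}$, and for $w\in\mathbb{C}^K$ put $\iota_k(w)=\sum_s\iota_{k,s}(w_s)$. Keep $\eta=\delta/8$. The amplitude is now a vector
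\[
r\in\mathcal B=[r_0,2]^K,\qquad r_0=\eta/(100K).
\]
We apply the rules to $y_s=r_se^{-\ii\zeta}x_s$ and use the offsets of (\ref{safe}) without rescaling. Accordingly we take $\gamma_0=\gamma$ and $R=2\sqrt K+1$. The value of $\varepsilon\le\eta/(4K)$ is chosen below.

For Gaussian $x$ and $r\in\mathcal B$, the density of $y$ is at most $(2/r_0)^{2K}$ times its density at $r=(2,\dots,2)$. We can thus choose $L$ and $\gamma$ so that the probability that some rule fails is at most $\varepsilon$, uniformly on $\mathcal B$. The symmetries in Lemma \ref{sym} still hold. They give $p_q(r)$ as before, and
\[
\E\big[x_s\delta_{s,\sigma_q(j)}\big]=b_{q,s}(r)\,e^{\ii(jh+\zeta)},\qquad
b_{q,s}(r)=\frac1{r_s}\,\E\Big\langle y_s,\frac1L\sum_{j:\sigma_q(j)=s}e^{\ii jh}\Big\rangle .
\]
We have $|b_{q,s}|\le\E|x_s|<2$, and $b_{q,s}$ is continuous in $r$ by dominated convergence. Constant schedules contribute zero. Two lower bounds replace the positivity in Lemma \ref{sym}.
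\begin{enumerate}
\item \underline{No type pushes appreciably backwards.} We claim that $b_{q,s}(r)\ge-C_K\sqrt\varepsilon/r_0$, where $C_K$ depends only on $K$.

Let $\Psi(y)$ be the largest mean of $\langle y_{s'},e^{\ii jh}\rangle$ over couplings of an option $s'$ of law $q$ with a uniform $j$. Let $y^\circ$ be $y$ with $y_s$ replaced by zero. The function $\Psi$ is convex, so $\E[\Psi(y)-\Psi(y^\circ)]\ge0$ by Jensen's inequality.

By (\ref{safe}), a safe schedule $\sigma$ is an optimal coupling at $y$ for the marginal $f(\sigma)$. Changing the marginal by $\varepsilon$ in $\|\cdot\|_1$ changes the optimum, at $y$ or at $y^\circ$, by at most $\varepsilon|y|$. Subtracting the values of $\sigma_q$ at $y$ and at $y^\circ$ gives, unless the rule fails,
\[
\Big\langle y_s,\frac1L\sum_{j:\sigma_q(j)=s}e^{\ii jh}\Big\rangle\ge\Psi(y)-\Psi(y^\circ)-2\varepsilon|y| .
\]
On failure the left side is $0$, which is at least $\Psi(y)-\Psi(y^\circ)-|y|$. Taking expectations and using Cauchy--Schwarz on the failure event proves the claim.

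\item \underline{One rule drives every asset.} Include all the types $(\mathbf 1_s+\mathbf 1_{s'})/2$ in $Q$, and add a new type $*$ with the following rule. Choose a pair $\{s,s'\}$ uniformly. If the angle between $y_s$ and $-y_{s'}$ is less than $\pi/3$, use the rule of type $(\mathbf 1_s+\mathbf 1_{s'})/2$. Otherwise play option $1$ constantly. This rule has the same symmetries as the others, and is almost everywhere continuous.

In the first case, barring failure, $s$ is played at the points $e^{\ii jh}$ of an arc centred on the direction of $y_s-y_{s'}$. This arc is a half circle up to an error of order $\varepsilon+h$, with an absolute constant. Up to a similar error, $L^{-1}\sum_{j:\sigma(j)=s}e^{\ii jh}$ has length $1/\pi$ and makes an angle less than $\pi/3$ with $y_s$. For small $\varepsilon$ and $h$, its inner product with $y_s/r_s$ is therefore at least $|x_s|/10$. The angle condition has probability $1/3$ and is independent of $|x_s|$. Hence
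\[
b_{*,s}(r)\ge\frac2K\cdot\frac1{10}\Big(\frac13\sqrt{\pi/2}-\sqrt{2\varepsilon}\Big)\ge\frac1{20K}.
\]
\end{enumerate}

Choose $\varepsilon$ so small that also $C_K\sqrt\varepsilon/r_0\le\eta/(40K)$. Define the vector $\bar b(r)$ by the first formula in (\ref{bbar}), with type $*$ in place of $q^*$. For every profile $f$, the two bounds show that the continuous map $r\mapsto\bar b(r)/\Lambda$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. The finitely many functions $b_{q,s}$ are uniformly continuous. So there is a finite set $\mathcal R\subset\mathcal B$, depending on $\kappa$ but not on $f$ or $N$, which always contains an $r$ with
\begin{equation}\label{approx}
|\Lambda r-\bar b(r)|\le\kappa^3 .
\end{equation}

Draw schedules for every $r\in\mathcal R$. The proof of Lemma \ref{est} applies unchanged, with $\E[a_{is}\mid x_i^k]=\iota_{k,s}(x^k_{is})$ in place of (\ref{cond}), and with $p_q(r)$ and the vector $b_q(r)$ in (\ref{Z}). The dampers' covariance is still a multiple of the identity, with $v=2/K$, because their pairs are uniform. As $\mathcal R$ is finite, the lemma holds w.h.p.\ for all $r\in\mathcal R$ at once.

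Given $f$, first choose $r\in\mathcal R$ satisfying (\ref{approx}). Then choose the types, assigning $*$ instead of $q^*$ with probability $\eta$, and finally choose the plane. Equation (\ref{force}) is unchanged. Equation (\ref{balance}) acquires an error of at most $\kappa^3$, which is absorbed in the remainder of (\ref{quad}). The rest of section \ref{sec:S} applies as written, and Theorem \ref{main} is proved. \qed

\section{A sharp lower bound on the number of options in use}

At fixed $\alpha$ the $\phi_a$ do obey a constraint. Put $D(f)=\sum_i(|\supp f_i|-1)$, where abstaining counts as an option. In the canonical game $D/N=\sum_a(a-1)\phi_a$. The comparison of $D$ with $P$ goes back to the dimension count of \cite{MCZ,MC}. We prove a version that holds for all steady states at once.

\begin{theorem}\label{lower}
Consider the canonical or grand-canonical game of section \ref{sec:model}, at any $\alpha>0$. W.h.p., if $\cZ\ne\emptyset$, then every steady state has $D\ge P-2nN/\ln N$, and some steady state has $D\le P$.
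\end{theorem}

\begin{proof}
By (F2) it suffices to prove the lower bound on $\cZ$. In the canonical game, condition on all differences $a_{is}-a_{i1}$ and put $X=\sum_ia_{i1}$. W.h.p., for every pattern there are at least $2^{-S}N$ agents whose strategies all agree on it. Their common entries remain independent random signs. In the grand-canonical game, condition on all $a_{is}$ and put $X=\Omega$. In both cases $X$ has independent coordinates, each taking any given value with probability at most $CN^{-1/2}$, where $C$ does not depend on $N$.

Fix the supports of all the $f_i$, with $D<P$. The equation $M(f)=0$ then confines $X$ to a fixed affine subspace of dimension at most $D$. Such a subspace is a graph over at most $D$ coordinates, so as in \cite{O} it has probability at most $(CN^{-1/2})^{P-D}$. If $P-D>2nN/\ln N$, this is at most $e^{-nN(1-o(1))}$. There are at most $2^{nN}$ choices of supports, which proves the lower bound.

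For the upper bound, let $f$ be a vertex of $\cZ$. Put $T_i=\supp f_i$ and choose $s_i\in T_i$. The vectors $a_{is}-a_{is_i}$, over all $i$ and $s\in T_i\setminus\{s_i\}$, are linearly independent. Otherwise $f$ could be moved both ways along a line in $\cZ$. Hence $D(f)\le P$.

It remains to show that $f$ is a steady state. Let $V$ be the span of these vectors. Run the game with agent $i$ restricted to $T_i$, with zero offsets and $z(0)=0$. Since $A(t)=A(t)-M(f)\in V$, the orbit stays in $V$. Also
\[
A(t)\cdot z(t)=F(z(t)),\qquad
F(z)=\frac1N\sum_i\Big(\max_{s\in T_i}a_{is}\cdot z-\sum_sf_{is}\,a_{is}\cdot z\Big).
\]
This function is homogeneous, and positive on $V\setminus\{0\}$. Thus $F(z)\ge c|z|$ on $V$ for some $c>0$, and $|z(t+1)|^2\le|z(t)|^2-2c|z(t)|+|A(t)|^2$. The orbit is therefore bounded. It is also an orbit of the full game, once the other options are given low enough scores. By (F1) its steady state lies in $\cZ$, and by linear independence it equals $f$.
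\end{proof}

In the canonical game with $\cZ\neq\emptyset$, the least possible value of $\sum_a(a-1)\phi_a$ is thus $\alpha+o(1)$. A steady state that $\delta$-matches a completely frozen profile has $D\le(n-1)\delta N$. For a single asset, Corollary \ref{cor}(a) therefore fails whenever $\alpha>(n-1)\delta$.

\section{Summary and outlook}

The formulas of \cite{SC,DPS} express the statistics of strategy frequencies through the parameters of the game alone. We have shown that nothing of this kind is possible deep in the non-ergodic phase, for any of the three models with zero incentives. As $\alpha\to0$, every distribution of frequencies is approached by steady states, and zero predictability is the only constraint on a profile that survives. At fixed $\alpha$, the single-asset games retain the constraint of Theorem \ref{lower}.

Our argument has three main limitations. First, the initial scores depend on the strategies. The theorem describes the steady states that a typical game possesses, and does not say which of them are reached from scores drawn independently of the disorder. Second, we have no explicit estimate of $\alpha_0(\delta)$, and we do not know whether the steady states are already dense in $\cZ$ as $N\to\infty$ at fixed $\alpha$. Third, in the states of Theorem \ref{main} the excess demand $|A(t)|$ stays bounded away from zero at fixed $\delta$, so their volatility is of order $1/\alpha$. It would be interesting to know which frequency distributions remain possible when the volatility is required to stay bounded.

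\end{document}
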